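\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[right=3.5cm,left=3.5cm]{geometry}

\newcommand{\JL}{{\sf JL}}
\newcommand{\Jmax}{{\sf JL}_{\max}}
\newcommand{\LP}{{\sf LP}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Valid}{\mathrm{Valid}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}

\begin{document}
\title{The Complexity of Justification Logics\\ with All Tautologies as Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We settle the decision problem for the justification logics obtained from {\sf J} by adding any of the axioms jT, jD, j4, jB and j5, in the formulation where every propositional tautology is an axiom and iterated axiom necessitation is unrestricted. In this formulation {\sf J} and {\sf JD} are $\Pi^p_4$-complete. The other logics without jB and j5, among them the Logic of Proofs \LP, are PSPACE-complete, already on formulas of the form $t:A$. The logics with jB or j5 are undecidable. Over finitely many propositional schemes {\sf J}, {\sf JD} and \LP\ are known to be $\Pi^p_2$-complete. Thus the choice of propositional axioms changes their complexity, unless the polynomial hierarchy collapses.
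\end{abstract}

\section{Introduction}

In a justification logic the modal formula $\Box A$ is replaced by formulas $t:A$, where the term $t$ records a reason for $A$. The family grew out of Artemov's Logic of Proofs \LP\ \cite{A2001}, an explicit version of {\sf S4} (see \cite{AF2019} for an introduction). The classical part of such a logic can be given either by finitely many schemes or by all tautologies. In modal logic this choice has no effect on the theorems. In justification logic it does, because constants justify axioms.

The known complexity results concern finitely many schemes. Mkrtychev \cite{Mkrtychev1997} proved that \LP\ is decidable. With unrestricted necessitation, the logics {\sf J}, {\sf JD}, {\sf JT}, {\sf J4}, {\sf JD4} and \LP\ are in $\Pi^p_2$ (see \cite{Kuznets2000,Kuznets2008,Achilleos2014}). They are $\Pi^p_2$-hard by \cite{Achilleos2015}, which builds on \cite{Milnikel2007,BussKuznets2012}. Their \emph{reflected fragments}, the sets of theorems of the form $t:A$, are in NP \cite{Krupski2006,Kuznets2008}. These results are the reason why justification logics are regarded as easier than their PSPACE-complete modal counterparts. For logics with negative introspection, finite constant specifications are treated in \cite{Studer2013,Ghari2016}.

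Ghari \cite{Ghari2014} defines thirty-two logics with all tautologies as axioms, gives tableaux for them, and points out that his subformula property does not yield decidability. When necessitation is unrestricted that property excludes no formula, since it admits every subformula of $c:(A\to A)$. The algorithms cited above do not apply either, since they unify formulas against a finite list of schemes. We are not aware of a decision procedure for any of these logics with unrestricted necessitation.

Our aim is to determine the complexity of all thirty-two logics in this formulation. The answer is Theorem \ref{thm:main}, summarized in Table \ref{table:results}. In particular, \LP\ is decidable and exactly as hard as {\sf S4}. It is even PSPACE-complete to decide whether a given term provably justifies a given formula.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
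\hline
~Logic & ~Derivability~ & ~Reflected fragment~\\\hline
~{\sf J}, {\sf JD} & $\Pi^p_4$-complete & $\Sigma^p_3$-complete\\\hline
~with jT or j4, but neither jB nor j5~ & ~PSPACE-complete~ & PSPACE-complete\\\hline
~with jB or j5 & $\Sigma^0_1$-complete & not classified here\\\hline
\end{tabular}\vspace{0.3cm}
\caption{Complexity with all tautologies as axioms and unrestricted necessitation.}\label{table:results}
\end{table}

For the upper bounds (see Section \ref{sec:upper}) we describe a derivation by a small graph with holes, and a quantified Boolean sentence tells whether the holes can be filled. This connection between quantifier prefixes and restrictions on occurrences comes from Baader's work on Boolean unification \cite{Baader1998}.

For the lower bounds (see Sections \ref{sec:diagrams} and \ref{sec:lower}) the difficulty is that all constants justify the same formulas, so a constant cannot select an axiom scheme. We use terms to count axioms instead. When the count is tight, one axiom instance must serve several purposes, and this imposes equations on unknown formulas. Terms are also used to limit the resources of a derivation in \cite{BussKuznets2012}, where each constant justifies at most one scheme.

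\section{Justification logics}\label{sec:logics}

We use the systems of \cite{Ghari2014}. \emph{Terms} are formed from countably many variables and constants by the binary operations $\cdot$ and $+$ and the unary operations $!$, $\bar{?}$ and $?$. Application associates to the left and implication to the right. \emph{Formulas} are given by
\[ A::= p~|~\bot~|~\neg A~|~A\to A~|~t:A. \]
The connectives $\wedge$, $\vee$ and $\leftrightarrow$ are abbreviations.

\begin{definition}\label{def:logics}
The axioms of {\sf J} are all tautologies together with the instances of
\begin{description}
\item[Sum.] $s:A\to (s+t):A$ \ and \ $s:A\to(t+s):A$,
\item[jK.] $s:(A\to B)\to(t:A\to (s\cdot t):B)$.
\end{description}
By \JL\ we denote {\sf J} extended by any subset of the schemes
\begin{description}
\item[jT.] $t:A\to A$,
\item[jD.] $t:\bot\to\bot$,
\item[j4.] $t:A\to\ !t:t:A$,
\item[jB.] $\neg A\to\bar{?}t:\neg t:A$,
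\item[j5.] $\neg t:A\to\ ?t:\neg t:A$.
\end{description}
The language of \JL\ has the operations that occur in its schemes. The rules are Modus Ponens and Iterated Axiom Necessitation, which yields $c_n:\ldots:c_1:A$ for every axiom $A$ and all constants $c_1,\ldots,c_n$.
\end{definition}

Thus the constant specification is always the total one. The logic \LP\ is {\sf JT4}, and $\Jmax$ is the logic with all five additional schemes.

\begin{theorem}[Classification]\label{thm:main}
Let \JL\ be a logic of Definition \ref{def:logics}, with all tautologies as axioms and unrestricted necessitation.
\begin{enumerate}
\item If \JL\ is {\sf J} or {\sf JD}, then derivability in \JL\ is $\Pi^p_4$-complete, and the reflected fragment is $\Sigma^p_3$-complete.
\item If \JL\ contains jT or j4 but neither jB nor j5, then derivability in \JL\ and the reflected fragment are both $\PSPACE$-complete.
\item If \JL\ contains jB or j5, then derivability in \JL\ is $\Sigma^0_1$-complete.
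\end{enumerate}
\end{theorem}

This follows from Theorems \ref{thm:upper}, \ref{thm:pi4}, \ref{thm:pspace} and \ref{thm:undec}. The rest of this section fixes the semantic tools.

An \emph{assertion} is a formula $t:A$. It is \emph{about} $t$, and $A$ is its \emph{content}. \emph{Atoms} are propositional variables and assertions. A \emph{valuation} gives arbitrary truth values to atoms and is extended classically. We write $\Gamma\models F$ for consequence with respect to all valuations.

Let $\Ax_\JL$ be the set of formulas $c_n:\ldots:c_1:A$, where $n\geq 0$ and $A$ is an axiom of \JL. No axiom is an atom, so $A$ is uniquely determined; we call it the \emph{core}. We write $\Ax$ for $\Ax_{\Jmax}$. For $\Gamma\subseteq\Ax$, let $\Gamma^+$ be the closure of $\Gamma$ under passing from $c:B$ to $B$. A \emph{\JL-valuation} is a valuation satisfying $\Ax_\JL$. By compactness, a formula in the language of \JL\ is provable if{f} it is true in all \JL-valuations. Every $\Jmax$-valuation is a \JL-valuation.

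Instances of Sum, jK and j4 are called \emph{steps}. A step has one or two assertions as \emph{premises} and one as \emph{conclusion}. The premises are about immediate subterms of the term of the conclusion.

For a set $S$ of assertions we define a valuation $v_S$ by the recursion used in Mkrtychev models \cite{Mkrtychev1997}:
\[ v_S(t:A)=1 \quad\text{if{f}}\quad t:A\in S \text{ and } v_S(A)=1. \]
Propositional variables are true in $v_S$ unless other values are specified.

\begin{lemma}\label{lem:vS}
Let $\Gamma=\Gamma^+\subseteq\Ax$. Suppose that
\begin{enumerate}
\item[(a)] every assertion in $\Gamma$ belongs to $S$,
\item[(b)] $S$ is closed under the steps in $\Gamma$,
\item[(c)] if an instance of jB or j5 in $\Gamma$ has its antecedent true in $v_S$, then its consequent belongs to $S$.
\end{enumerate}
Then $v_S$ satisfies $\Gamma$.
\end{lemma}
\begin{proof}
True assertions have true contents, so jT and jD hold. If the premises of a step in $\Gamma$ are true, then its conclusion has a true content and lies in $S$ by (b). If the antecedent of an instance of jB or j5 in $\Gamma$ is true, then the content $\neg t:A$ of its consequent is true, and (c) applies. Assertions in $\Gamma$ are true by (a) and induction on length. \qed
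\end{proof}

\section{Decision procedures}\label{sec:upper}

In this section \JL\ contains neither jB nor j5, and all expressions are in its language. For a set $P$ of assertions, let $P^*$ be the least set that contains $P$ and the assertions in $\Ax_\JL$ and is closed under the steps of \JL\ (cf. \cite{Mkrtychev1997,Krupski2006}). We first decide membership in $P^*$ for finite $P$, and then reduce derivability to it.

\subsection{Certificates}

A derivation of $t:A\in P^*$ is a tree whose size is at most the length of $t$, but its formulas may be very long. A certificate records only a small part of them.

We use finite acyclic graphs whose vertices, called \emph{cells}, are sorted into term cells and formula cells. An \emph{open} cell has no children. A \emph{closed} cell carries a symbol of the language and has the ordered children which that symbol requires. A cell \emph{spells} an expression if it unfolds to that expression. It \emph{matches} a scheme if the syntax tree of the scheme maps into the graph, starting at this cell and preserving symbols and children, so that all occurrences of a metavariable go to one cell.

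\begin{definition}\label{def:certificate}
A certificate for $P$ and $t:A$ consists of such a graph and the following data.
\begin{enumerate}
\item A linear order of the cells in which children precede parents.
\item A set of marked formula cells. A cell is called axiomatic if it is marked, or matches one of the named schemes of \JL, or is a closed cell $c:N$ with $c$ a constant and $N$ axiomatic.
\item A tree of pairs $(s,N)$, where $s$ is a term and $N$ a formula cell. At the root, $s=t$ and $N$ spells $A$. Each pair satisfies one of the following:
\begin{itemize}
\item it is a leaf, and $N$ spells some $B$ with $s:B\in P$;
\item it is a leaf, $s$ is a constant, and $N$ is axiomatic;
\item $s=s_1+s_2$, and its only child is $(s_1,N)$ or $(s_2,N)$;
\item $s=s_1\cdot s_2$, its children are $(s_1,N_1)$ and $(s_2,N_2)$, and $N_1$ is a closed cell $N_2\to N$;
\item $s=\ !s_1$, its child is $(s_1,N_1)$, and $N$ is a closed cell $M:N_1$ where $M$ spells $s_1$.
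\end{itemize}
\end{enumerate}
\end{definition}

Closed cells carrying a propositional variable or a colon are \emph{universal}. Open formula cells are \emph{existential}. Regard these cells as Boolean variables, and the remaining formula cells as gates. The \emph{sentence} of a certificate quantifies the variables in the given order, each according to its kind, and says that all marked cells have value 1. A certificate is \emph{correct} if its sentence is true.

\begin{example}
Suppose an unknown formula $X$ must make $X\leftrightarrow x:X$ a tautology. The open cell $X$ precedes its parent $U=x:X$. The sentence is $\exists X\forall U\,(X\leftrightarrow U)$, which is false. For $X\leftrightarrow x:p$ the cell $x:p$ can be placed before $X$, and then the sentence is true.
\end{example}

\begin{lemma}\label{lem:certificate}
Let $P$ be finite. If there is a correct certificate, then $t:A\in P^*$. If $t:A\in P^*$, then there is a correct certificate of polynomial size.
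\end{lemma}
\begin{proof}
Take a correct certificate and a winning strategy for its sentence. For each existential cell $Z$, write its strategy as a propositional formula $f_Z$ in the universal cells before $Z$. We assign expressions to cells by recursion along the order. An open term cell gets any variable. A closed cell gets its symbol applied to the expressions of its children. An existential cell $Z$ gets $f_Z$ with every universal cell replaced by its expression.

Unfold the gates below a marked cell and substitute $f_Z$ for each $Z$. The result is a tautology in the universal cells, and the expression of the marked cell is a substitution instance of it. Hence axiomatic cells receive members of $\Ax_\JL$, and the tree becomes a derivation of $t:A$.

Conversely, take a derivation of $t:A$. Let the cells be the following expressions:
\begin{itemize}
\item all subterms and subformulas occurring in $P$ and $t:A$;
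\item the contents of the assertions in the derivation;
\item for each leaf $c:X$ taken from $\Ax_\JL$, the core of $X$; and, if this core is not a tautology, the instances of all subexpressions of its scheme.
\end{itemize}
There are polynomially many cells. A cell is closed if all its immediate constituents are cells, and open otherwise. Order the cells by length. For each leaf $c:X$ as above, delete leading constants from $X$ until the core or an open cell is reached. Mark the cell reached, unless it is a core which is not a tautology; in that case it matches its scheme. So $X$ is axiomatic, and the derivation gives the required tree. Symbols which do not occur in the input can be given short names.

It remains to find a winning strategy. The universal cells are distinct atoms. Given values for them, let $v$ be the valuation with these values in which every other atom is true. Answer $v(Z)$ for an existential cell $Z$. This depends only on universal cells that are proper subformulas of $Z$, and they precede $Z$. By induction every formula cell $N$ gets the value $v(N)$. A marked cell is a tautology or an atom which is not universal, so its value is 1. \qed
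\end{proof}

A certificate is \emph{layered} if its formula cells are partitioned into layers so that each gate lies in the layer of its children, and within each layer the universal cells precede the existential ones. Different layers have disjoint variables. So the sentence of a layered certificate is equivalent to a conjunction of $\forall\exists$-sentences, and its truth is a $\Pi^p_2$ condition.

\begin{lemma}\label{lem:layered}
Let \JL\ be {\sf J} or {\sf JD}, and let $P$ be finite. If $t:A\in P^*$, then there is a correct layered certificate of polynomial size.
\end{lemma}
\begin{proof}
Repeat the construction above, taking as formula cells pairs $(B,\ell)$ of a formula and a level. The constituents of a Boolean compound have the same level as the compound. The constituents of $(s:B,\ell)$ are $s$ and $(B,\ell+1)$. The contents of assertions in $P$ and in the derivation are put at level 0. If the content of a leaf has $n$ leading constants, its core is put at level $n$. The subformulas of the input contents and the parts of schemes are put at the levels which these rules prescribe.

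In Sum, jK and jD, all occurrences of a formula metavariable lie under the same number of colons. Hence the cores which are not tautologies still match their schemes. There are no j4 steps, so the tree uses cells of level 0 only. Mark cells as before.

Let the layers be the levels. List the term cells first, by length, and then the levels in decreasing order. Within a level list the universal cells, then the existential cells, and then the gates by length. In this order children precede parents. Let $v_\ell$ be the valuation determined by the universal cells of level $\ell$, with all other atoms true. Answering $v_\ell(Z)$ for $(Z,\ell)$ wins as before. \qed
\end{proof}

The conditions of Definition \ref{def:certificate} can be checked in polynomial time. Therefore the relation $t:A\in P^*$ is in $\PSPACE$, and for {\sf J} and {\sf JD} it is in $\Sigma^p_3$.

\subsection{Derivability}

The reduction to membership in $P^*$ follows the known arguments for finitely many schemes \cite{Kuznets2000,Kuznets2008,Achilleos2014}. We give it in full for the present setting.

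An \emph{assignment} $a$ gives truth values to finitely many atoms. We write $a\models A$ if $A$ is a Boolean combination of these atoms with value 1. Let $P_a$ be the set of assertions with value 1. We call $a$
\begin{itemize}
\item \emph{extendable} if it is a restriction of a \JL-valuation;
\item \emph{coherent} if no assertion with value 0 belongs to $P_a^*$;
\item \emph{factive} if $a\models A$ whenever $t:A\in P_a$.
\end{itemize}
Extendable assignments are coherent. For an assignment or valuation $b$, write $a\leadsto b$ if $b\models A$ for every $t:A\in P_a$ and, when \JL\ contains j4, $b$ also satisfies $P_a$.

\begin{lemma}\label{lem:extend}
Let $a$ be coherent.
\begin{enumerate}
\item If $a$ is factive, or if \JL\ contains neither jT nor jD, then $a$ is extendable.
\item If \JL\ contains jD but not jT, then $a$ is extendable if{f} $a\leadsto v'$ for some \JL-valuation $v'$.
\end{enumerate}
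\end{lemma}
\begin{proof}
Let $a$ be factive and $S=P_a^*$, and give the propositional variables values that agree with $a$. Then $v_S$ is a \JL-valuation by Lemma \ref{lem:vS}. It extends $a$, by induction on the length of atoms.

For any coherent $a$, let $u$ be a valuation extending $a$ whose true assertions are exactly those in $P_a^*$. It satisfies $\Ax_\JL$, except possibly for instances of jT and jD. This proves the rest of 1.

For 2, suppose $a\leadsto v'$. With j4, $v'$ satisfies $P_a^*$. Without j4, it satisfies the contents of all members of $P_a^*$, by induction on derivations. In both cases no $t:\bot$ lies in $P_a^*$, so $u$ is a \JL-valuation.

Conversely, let the \JL-valuation $v$ extend $a$, and let $U$ be the set of contents of assertions true in $v$. Then $U$ contains $\Ax_\JL$, is closed under Modus Ponens, and omits $\bot$. With j4 it also contains $P_a$. So some valuation $v'$ satisfies $U$, and this $v'$ is as required. \qed
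\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
If \JL\ contains neither jB nor j5, then derivability in \JL\ is in $\PSPACE$. For {\sf J} and {\sf JD} it is in $\Pi^p_4$, and the reflected fragment is in $\Sigma^p_3$.
\end{theorem}
\begin{proof}
We characterize when $F$ is true in some \JL-valuation, using assignments on atoms that are subformulas of $F$. If \JL\ has neither jT nor jD, the condition is that $a\models F$ for some coherent $a$. If \JL\ has jT, we also require $a$ to be factive. Both claims follow from Lemma \ref{lem:extend}(1).

If \JL\ has jD but not jT, the condition is that there are coherent assignments
\[ a_0\leadsto a_1\leadsto\cdots\leadsto a_m,\qquad m\leq |F|+1, \]
such that $a_0\models F$ and $a_m$ is factive. By Lemma \ref{lem:extend}, such a chain makes $a_m,\ldots,a_0$ extendable in turn. Conversely, start from a \JL-valuation satisfying $F$, and alternately restrict it and apply Lemma \ref{lem:extend}(2). With j4, restrict to all atoms that are subformulas of $F$. The sets $P_{a_i}$ increase, so $P_{a_{m-1}}=P_{a_m}$ for some $m\leq|F|+1$, and then $a_m$ is factive. Without j4, let the domain of $a_i$ be the atoms occurring in $F$ under exactly $i$ colons. At the greatest depth $m$ there are no assertions, so $a_m$ is factive.

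In each case we guess polynomially many bits and test coherence. The test is in $\PSPACE$, and for {\sf J} and {\sf JD} it is in $\Pi^p_3$. This gives the bounds on derivability. Finally, $t:A$ is provable if{f} $t:A\in\emptyset^*$, because $v_{\emptyset^*}$ is a \JL-valuation. \qed
\end{proof}

\section{Diagrams}\label{sec:diagrams}

This section provides the tools for the lower bounds. We shall prove formulas in weak logics and refute them in $\Jmax$, so that each reduction covers many logics at once.

\subsection{Counting axioms}

Reserve a constant $c_0$. For $k\geq1$ and $m\geq 0$ put
\[ T_k(t_1,\ldots,t_m)=\underbrace{c_0\cdot c_0\cdots c_0}_{k+1}\cdot\, t_1\cdots t_m. \]
Let $R$ be a set of terms closed under subterms, and let $S_0$ be a set of assertions about terms without $c_0$. Let $S(R,S_0)$ be the least set which is closed under all steps and contains $S_0$, all assertions in $\Ax$, and all assertions about terms outside $R$. An assertion about a term in $R$ lies in this set if{f} it can be derived by steps from $S_0$ and the assertions in $\Ax$. If no term in $R$ contains $?$ or $\bar{?}$, then $v_{S(R,S_0)}$ is a $\Jmax$-valuation by Lemma \ref{lem:vS}.

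\begin{lemma}\label{lem:count}
Let $T=T_k(t_1,\ldots,t_m)$.
\begin{enumerate}
\item Suppose $\Gamma\subseteq\Ax_\JL$, $|\Gamma|\leq k$ and $\Gamma,B_1,\ldots,B_m\models F$, all in the language of \JL. Then \JL\ proves $t_1:B_1\to\cdots\to t_m:B_m\to T:\neg\neg F$.
\item Suppose $T\in R$ and $T:\neg\neg F\in S(R,S_0)$. Then $\Gamma,B_1,\ldots,B_m\models F$ for some $\Gamma\subseteq\Ax$ with $|\Gamma|\leq k$ and some $B_i$ with $t_i:B_i\in S(R,S_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts concern a formula
\[ \beta=\gamma_1\to\cdots\to\gamma_k\to B_1\to\cdots\to B_m\to\neg\neg F. \]
For 1, let $\gamma_1,\ldots,\gamma_k$ list $\Gamma$, padded with tautologies. Then $\beta$ is a tautology. So $c_0:\beta$ and all $c_0:\gamma_i$ are provable, and we apply jK repeatedly.

For 2, a derivation of $T:\neg\neg F$ gives such a $\beta$ with $\beta,\gamma_i\in\Ax$ and $t_i:B_i\in S(R,S_0)$. Since $\beta$ is an implication, it is an axiom. Its last consequent is a negation, whereas in Sum, jK, jD, j4, jB and j5 it is an atom or $\bot$. So $\beta$ is a tautology or an instance of jT. In the first case take $\Gamma=\{\gamma_1,\ldots,\gamma_k\}$. In the second case $\beta=\gamma_1\to\beta'$ with $\gamma_1=t:\beta'$. As $\gamma_1\in\Ax$, we have $\beta'\in\Ax$, and we take $\Gamma=\{\beta',\gamma_2,\ldots,\gamma_k\}$. \qed
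\end{proof}

\subsection{Sharing axioms}

Fix a propositional variable $q$ and justification variables $g$ and $h$, and put $\top=q\to q$. A formula $A$ is \emph{safe} if $q\to A$ is a tautology. A term is \emph{plain} if it uses no operations other than $\cdot$ and $!$. It is \emph{compound} if it is neither a variable nor a constant.

\begin{definition}\label{def:diagram}
A diagram is a pair $D=(H,G)$ of finite sets of assertions, called hypotheses and goals. Its nodes are the subterms of the terms $t$ with $t:B\in G$. We require the following.
\begin{enumerate}
\item Each hypothesis is about a variable, and its content is safe or is a hypothesis. The hypotheses about $g$ and $h$ are exactly $g:q$ and $h:\top$.
\item Each goal is about a plain compound term.
\item A node which is a constant, or a variable with several hypotheses, is an immediate subterm of only one node, and in only one position.
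\end{enumerate}
The size $|D|$ is the number of nodes which are not variables. A constant $c$ is guarded if $c\cdot g$ or $c\cdot h$ is a node. The diagram is guarded if all its constant nodes are guarded.
\end{definition}

\begin{definition}
A solution of $D$ is a map $\tau$ from nodes to formulas such that
\[ \tau(s)=\tau(t)\to\tau(s\cdot t),\qquad \tau(!t)=t:\tau(t),\qquad x:\tau(x)\in H,\qquad \tau(c)\in\Ax \]
for all nodes $s\cdot t$, $!t$, $x$ and $c$, and $\tau(t)=B$ for every goal $t:B$.
\end{definition}

Given a solution $\tau$ and a compound node $u$, let $\alpha_u$ be the step with conclusion $u:\tau(u)$ whose premises are $s:\tau(s)$ for the immediate subterms $s$ of $u$. Let $\Gamma_\tau$ consist of these steps and of $c:\tau(c)$ for the constant nodes $c$. Then $|\Gamma_\tau|=|D|$, and $H\cup\Gamma_\tau\models u:\tau(u)$ for every node $u$. We call $\tau$ a \emph{\JL-solution} if $\Gamma_\tau\subseteq\Ax_\JL$.

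We now show how to recover a solution from a small set of axioms. The \emph{label} of a member $c_n:\ldots:c_1:A$ of $\Ax$ with core $A$ is
\begin{itemize}
\item the constant $c_1$, if $A$ is a tautology and $n\geq1$;
\item the term $u$, if $A$ is an instance of jK or j4 whose conclusion is about $u$.
\end{itemize}
These cases exclude each other, and other members have no label. For $\Gamma\subseteq\Ax$, let $\Cl(H,\Gamma)$ be the least set that contains $H$ and the assertions in $\Gamma^+$ and is closed under the steps in $\Gamma^+$.

\begin{lemma}\label{lem:closure}
Let $H$ satisfy Definition \ref{def:diagram}(1), and let $\Gamma\subseteq\Ax$. There is a valuation $v_{H,\Gamma}$ satisfying $H\cup\Gamma$ in which every true assertion has a true content, and every true assertion about a plain term lies in $\Cl(H,\Gamma)$.
\end{lemma}
\begin{proof}
Let $S$ consist of $\Cl(H,\Gamma)$ and all assertions about terms which are not plain. If the conclusion of a step is about a plain term, so are its premises. The consequents of jB and j5 are not about plain terms. Thus $v_S$ satisfies $\Gamma^+$ by Lemma \ref{lem:vS}. Safe formulas are true in $v_S$, so $v_S$ satisfies $H$ by induction on length. Take $v_{H,\Gamma}=v_S$. \qed
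\end{proof}

\begin{lemma}[Sharing]\label{lem:sharing}
Let $D=(H,G)$ be a diagram, $\Gamma\subseteq\Ax$ and $G\subseteq\Cl(H,\Gamma)$.
\begin{enumerate}
\item Every compound node and every guarded constant is the label of a member of $\Gamma$.
\item Suppose no compound node is the label of two members. Then $D$ has a solution $\tau$ with $u:\tau(u)\in\Cl(H,\Gamma)$ for all nodes $u$. For compound $u$, this assertion is the conclusion of the core of the member labelled $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
An assertion about a compound node $u$ can enter $\Cl(H,\Gamma)$ only by a step in $\Gamma^+$ whose premises lie in $\Cl(H,\Gamma)$. This step is the core of a member labelled $u$. Going down from the goals, we see that $\Cl(H,\Gamma)$ contains an assertion about every node, and that every compound node is a label.

If $c\cdot g$ is a node, the step used for it has a premise $c:(q\to B)\in\Gamma^+$. So $q\to B$ is an axiom. The antecedent of each named scheme is an assertion or a negation, so $q\to B$ is a tautology. Hence $c$ is a label. The same argument applies to $c\cdot h$ and $\top\to B$.

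Under the assumption of 2, $\Cl(H,\Gamma)$ contains exactly one assertion about each compound node $u$, and it is obtained by a unique step. Let $\tau(u)$ be its content. For a variable or constant, read off the value from the premise of the step for a node immediately above it. By Definition \ref{def:diagram}(3) this is unambiguous. The required equations hold because each of these steps is an instance of jK or j4. \qed
\end{proof}

\begin{corollary}\label{cor:tight}
Let $D=(H,G)$ be guarded, $\Gamma\subseteq\Ax$, $|\Gamma|\leq|D|$ and $H\cup\Gamma\models\bigwedge G$. Then every member of $\Gamma$ has a label, and $D$ has a solution.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:closure}, $G\subseteq\Cl(H,\Gamma)$. By Lemma \ref{lem:sharing}(1), $|D|$ different labels occur. So each member has one and none is repeated. Apply Lemma \ref{lem:sharing}(2). \qed
\end{proof}

\subsection{Lifting}

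The next construction applies Artemov's lifting of derivations \cite{A2001} to diagrams. It makes an assertion $s:\tau(s)$ available as the value of a node, without using $!$.

Let $D=(H,G)$ be a guarded diagram whose nodes do not contain $!$. Choose a new variable $\hat x$ for each variable $x$, a new constant $\hat c$ for each constant $c$, and a new constant $d_u$ for each compound node $u$. For $u=s\cdot t$ put $\hat u=d_u\cdot\hat s\cdot\hat t$. The diagram $\hat D=(\hat H,\hat G)$ is given by
\[ \hat H=H\cup\{\hat x:x:A\mid x:A\in H\},\qquad \hat G=\{\hat t:t:B\mid t:B\in G\}. \]
A solution $\tau$ of $D$ determines a solution $\hat\tau$ of $\hat D$ with $\hat\tau(\hat s)=s:\tau(s)$ and $\hat\tau(d_u)=\alpha_u$. If $\tau$ is a {\sf J}-solution, so is $\hat\tau$.

\begin{lemma}[Lifting]\label{lem:lifting}
\begin{enumerate}
\item Every solution of $\hat D$ is $\hat\tau$ for some solution $\tau$ of $D$.
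\item If $v_{\hat H,\Gamma}$ satisfies $\hat G$, then all compound nodes of $\hat D$ and all non-variable nodes of $D$ are labels of members of $\Gamma$. These are $|\hat D|$ different terms.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, let $\sigma$ solve $\hat D$, and let $\Delta\subseteq\Ax$ be the set of its values on constants. Then $|\Delta|\leq|D|$. Every value of $\sigma$ follows from $H\cup\Delta$ by Modus Ponens, so $H\cup\Delta\models\bigwedge G$. By Corollary \ref{cor:tight}, every member of $\Delta$ has a label. For $u=s\cdot t$ we have
\[ \sigma(d_u)=\sigma(\hat s)\to(\sigma(\hat t)\to\sigma(\hat u)), \]
and a labelled formula of this shape is an instance of jK. So if $\sigma(\hat u)=u:B$, then $\sigma(\hat s)=s:(A\to B)$ and $\sigma(\hat t)=t:A$ for some $A$. Going down from the goals, each $\sigma(\hat s)$ has the form $s:\tau(s)$. This defines a solution $\tau$ with $\sigma=\hat\tau$.

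For 2, the valuation also satisfies $G$, since true assertions have true contents. Apply Lemmas \ref{lem:closure} and \ref{lem:sharing}(1) to $\hat D$ and to $(\hat H,G)$. The count is right because $\hat D$ has exactly $|D|$ constant nodes. \qed
\end{proof}

\subsection{Expressing constraints}\label{sec:gadgets}

A \emph{free node} is a term $c\cdot g$ with a new constant $c$. It can take any safe value $A$, by putting $\tau(c)=q\to A$. The following operations add goals to a diagram. All constants they introduce are guarded and receive tautologies.
\begin{itemize}
\item $\Eq(s,t)$ adds $(e\cdot s):q$ and $(e\cdot t):q$ for a new free node $e$. This forces $\tau(s)=\tau(t)$. If these values are equal, the goals are met by $\tau(e)=\tau(s)\to q$.
\item $[s\Rightarrow t]$ denotes a new free node $f$, for which we add $\Eq(f\cdot s,t)$. This forces $\tau(f)=\tau(s)\to\tau(t)$. That value is safe whenever $\tau(t)$ is safe.
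\item $\Valid(s)$ adds $\Eq(c\cdot h,s)$ for a new constant $c$. This can be met if{f} $\top\to\tau(s)$ is an axiom, that is, if{f} $\tau(s)$ is a tautology.
\end{itemize}

Let $\varphi(z_1,\ldots,z_m)$ be a propositional formula written with $\to$ and $\bot$. Obtain $\varphi^q$ by replacing $\bot$ with $q$ and each $z_i$ with $(z_i\to q)\to q$. Then $\varphi^q$ is equivalent to $q\vee\varphi$. Given nodes $s_1,\ldots,s_m$, form each $[[s_i\Rightarrow g]\Rightarrow g]$ once, and combine these nodes and $g$ according to $\varphi$. This gives a node $\varphi[s_1,\ldots,s_m]$ whose value must be $\varphi^q(\tau(s_1),\ldots,\tau(s_m))$. All consequents involved are safe, so the construction does not restrict the values $\tau(s_i)$. It uses each $s_i$ once and takes polynomial time.

\section{Lower bounds}\label{sec:lower}

We use the standard complete problems. Truth of quantified Boolean sentences is $\PSPACE$-complete. With the blocks $\forall\exists\forall\exists$ it is $\Pi^p_4$-complete, and with $\exists\forall\exists$ it is $\Sigma^p_3$-complete \cite{Stockmeyer1976}.

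\subsection{All logics}

\begin{theorem}\label{thm:pi4}
For every logic of Definition \ref{def:logics}, derivability is $\Pi^p_4$-hard and the reflected fragment is $\Sigma^p_3$-hard.
\end{theorem}
\begin{proof}
Consider a sentence $\forall\bar a\,\exists\bar b\,\forall\bar p\,\exists\bar z\,\varphi$ in which $q$ does not occur, where $\bar a=a_1,\ldots,a_m$. Put $Q_0=q$ and $Q_1=\top$. Represent
\begin{itemize}
\item each $a_i$ by a variable $y_i$;
\item each $b_i$ by a variable $y_i'$ with the two hypotheses $y'_i:Q_0$ and $y'_i:Q_1$;
\item each $p_i$ by a variable $y_i''$ with the hypothesis $y_i'':(\neg p_i\to q)$;
\item each $z_i$ by a free node $Z_i$.
\end{itemize}
Let $H$ consist of these hypotheses, $g:q$ and $h:\top$. Let $G$ consist of the goals for $\Valid(\varphi[\bar y,\bar y',\bar y'',\bar Z])$. For $\bar a\in\{0,1\}^m$, adding the hypotheses $y_i:Q_{a_i}$ gives a guarded diagram $D_{\bar a}$. Its size $k$ does not depend on $\bar a$.

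If $D_{\bar a}$ has a solution $\tau$, then $\exists\bar b\,\forall\bar p\,\exists\bar z\,\varphi$ holds at $\bar a$. Indeed, read $\bar b$ from the values $\tau(y_i')$. Given $\bar p$, read $\bar z$ from the formulas $\tau(Z_i)$ with $q$ and all other atoms false. Conversely, if the statement holds with witnesses $\bar b$ and $z_i=f_i(\bar p)$, then $\tau(y_i')=Q_{b_i}$ and $\tau(Z_i)=\neg f_i(\bar p)\to q$ give a {\sf J}-solution.

As in \cite{Milnikel2007,Achilleos2015}, disjunctions of assertions express the outer quantifier. With new variables $x_i$, put
\[ \Theta=\bigwedge_{i\leq m}(x_i:y_i:Q_0\vee x_i:y_i:Q_1)\to T_k(x_1,\ldots,x_m):\neg\neg\Bigl(\bigwedge H\to\bigwedge G\Bigr). \]
If the sentence is true, then {\sf J} proves $\Theta$, by Lemma \ref{lem:count}(1) and cases on $\bar a$.

Suppose it fails at $\bar a$. Let $R$ be the set of subterms of $T_k(x_1,\ldots,x_m)$, and let $S_0=\{x_i:y_i:Q_{a_i}\mid i\leq m\}$. The $\Jmax$-valuation $v_{S(R,S_0)}$ satisfies the antecedent of $\Theta$, since $y_i\notin R$. If it satisfied the consequent, Lemma \ref{lem:count}(2) and Corollary \ref{cor:tight} would give a solution of $D_{\bar a}$. So $\Jmax$ does not prove $\Theta$.

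For $m=0$ we omit the antecedent and obtain a reduction to the reflected fragment. \qed
\end{proof}

\subsection{Logics with jT or j4}

Here universal quantifiers are represented by atoms that contain the earlier existential choices. A formula cannot depend on an atom longer than itself, and this enforces the order of the quantifiers.

\begin{theorem}\label{thm:pspace}
If a logic of Definition \ref{def:logics} contains jT or j4, then its reflected fragment is $\PSPACE$-hard.
\end{theorem}
\begin{proof}
For a diagram $D=(H,G)$ put $\theta_k(D)=T_k():\neg\neg(\bigwedge H\to\bigwedge G)$. By Lemma \ref{lem:count}, \JL\ proves $\theta_k(D)$ if $H\cup\Gamma\models\bigwedge G$ for some $\Gamma\subseteq\Ax_\JL$ with $|\Gamma|\leq k$. Conversely, if $\Jmax$ proves $\theta_k(D)$, there is such a $\Gamma\subseteq\Ax$. To see this, let $R$ be the subterms of $T_k()$ and let $S_0$ be empty.

Let $\psi=\forall p_1\exists z_1\ldots\forall p_n\exists z_n\,\varphi(\bar p,\bar z)$ and $H=\{g:q,\ h:\top\}$. Take free nodes $w_i$ and $Z_i$ for $i\leq n$. Put $W_1=g$ and $W_{i+1}=[Z_i\Rightarrow W_i]$ for $i<n$. Let $G_\psi$ consist of the goals for these nodes and for
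\[ \Eq(w_i,W_i)\quad(i\leq n),\qquad \Valid(\varphi[w_1',\ldots,w_n',Z_1,\ldots,Z_n]). \]
The terms $w_i'$ will be chosen below so as to enforce
\begin{equation}\label{eq:quote}
\tau(w_i')=w_i:\tau(w_i)\qquad(i\leq n).
\end{equation}

We claim that $\psi$ is true if{f} the constraints expressed by $G_\psi$ can be met subject to (\ref{eq:quote}). Suppose they are met. The formulas $U_i=w_i:\tau(w_i)$ are distinct atoms. For $j<i$ the formula $\tau(Z_j)$ is a proper subformula of $U_i$, so $U_i$ does not occur in $\tau(Z_j)$. Give $U_i$ the value of $p_i$, and make $q$ and all other atoms false. Then the value of $\tau(Z_j)$ depends only on $p_1,\ldots,p_j$. Since $\varphi^q(\bar U,\tau(\bar Z))$ is a tautology, these values form a winning strategy for $\psi$.

Conversely, let $z_i=f_i(p_1,\ldots,p_i)$ be a winning strategy. Define successively
\[ \tau(w_1)=q,\qquad \tau(Z_i)=\neg f_i(U_1,\ldots,U_i)\to q,\qquad \tau(w_{i+1})=\tau(Z_i)\to\tau(w_i). \]
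These values are safe and meet the constraints. This proves the claim.

\medskip\noindent
{\bf Case I.} \JL\ contains j4. Put $w_i'=\ !w_i$ and $D=(H,G_\psi)$. This diagram is guarded, and all its solutions satisfy (\ref{eq:quote}). If $\psi$ is true, $D$ has a {\sf J4}-solution, so {\sf J4} proves $\theta_{|D|}(D)$. If $\Jmax$ proves this formula, $D$ has a solution by Corollary \ref{cor:tight}, and so $\psi$ is true.

\medskip\noindent
{\bf Case II.} \JL\ contains jT. We use lifting in place of $!$. This costs one instance of jT, which has no label. To make the extra axiom harmless we take two copies of the construction.

Let $D_0=(H,G_0)$, where $G_0$ consists of the goals for $\Eq(w_i,w_i)$, $i\leq n$. Put $w_i'=\hat w_i$ and
\[ D_1=(\hat H,\ G_\psi\cup G_0\cup\hat G_0). \]
Let $D_2$ be a copy of $D_1$ with all constants replaced by new ones. Every compound node contains a constant, so $D_1$ and $D_2$ share no compound node. Let $u_1,\ldots,u_r$ list the compound nodes of both copies of $D_0$. Put $K=f\cdot\hat u_1\cdots\hat u_r$ for a new free node $f$. Let $D=(\hat H,G)$ have the goals of $D_1$, of $D_2$ and of $\Eq(K,K)$. Let $\Lambda$ be the set of compound nodes and guarded constants of $D$, and put $k=|\Lambda|+1$. The unguarded constants are those of the two copies of $\hat D_0$, so $|D|=|\Lambda|+2|D_0|$.

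Suppose $\psi$ is true. In both copies choose the values given by the claim, and use the lifted solution on $\hat D_0$. Put $\tau(K)=C$, where $C=\bigwedge_{j\leq r}u_j:\tau(u_j)$. Then $\tau(f)$ is a tautology, hence safe, and we obtain a {\sf J}-solution $\tau$ of $D$.

Form $\Gamma$ from $\Gamma_\tau$ by deleting the $2|D_0|$ members belonging to nodes of the copies of $D_0$, and adding the axiom $K:C\to C$. Then $\Gamma\subseteq\Ax_{\sf JT}$ and $|\Gamma|=k$. No deleted member is needed to derive $K:C$. So $\hat H\cup\Gamma$ implies $C$, which supplies the conclusions of all deleted steps. The deleted assertions about constants were premises of deleted steps only. Thus $\hat H\cup\Gamma\models\bigwedge G$, and {\sf JT} proves $\theta_k(D)$.

Suppose $\Jmax$ proves $\theta_k(D)$. By Lemma \ref{lem:closure}, $G\subseteq\Cl(\hat H,\Gamma)$ for some $\Gamma\subseteq\Ax$ with $|\Gamma|\leq|\Lambda|+1$. Every element of $\Lambda$ is a label, so at most one is the label of two members. Hence Lemma \ref{lem:sharing}(2) applies to one of the copies, say $D_1$, and gives a solution $\tau$.

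By Lemma \ref{lem:lifting}(1), $\tau(d_{w_i})$ is an instance of jK whose conclusion is $\tau(\hat w_i)$, an assertion about $w_i$. The assertion $d_{w_i}:\tau(d_{w_i})$ lies in $\Cl(\hat H,\Gamma)$ and is about a constant, so it lies in $\Gamma^+$. Therefore $\tau(d_{w_i})$ is the core of the unique member of $\Gamma$ labelled $w_i$. The conclusion of that core is $w_i:\tau(w_i)$. This proves (\ref{eq:quote}), and $\psi$ is true. \qed
\end{proof}

\begin{remark}
In \cite{A2001} necessitation yields only $c:A$ for axioms $A$. With this rule, and all tautologies as axioms, {\sf J4}, {\sf JD4} and \LP\ remain $\PSPACE$-complete. In Section \ref{sec:upper}, restrict $\Ax_\JL$ to $n\leq1$ and drop the clause for $c:N$ from the definition of axiomatic cells. The set $U$ of Lemma \ref{lem:extend} still contains $\Ax_\JL$, by j4. In Case I use the term $T_k(!c_1,\ldots,!c_r)$, where $k$ counts the compound nodes and $c_1,\ldots,c_r$ are the constant nodes. Lemma \ref{lem:count}(1) then needs only the restricted rule. The formulas $B_i$ given by Lemma \ref{lem:count}(2) lie in $\Ax$, so Corollary \ref{cor:tight} applies as before.
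\end{remark}

\subsection{Logics with jB or j5}

\begin{theorem}[Undecidability]\label{thm:undec}
If a logic of Definition \ref{def:logics} contains jB or j5, then derivability in it is $\Sigma^0_1$-complete.
\end{theorem}
\begin{proof}
The theorems are recursively enumerable. For hardness, write a configuration of a two-counter machine as $(i,m,n)$, where $i$ is the state. It is $\Sigma^0_1$-complete whether a given machine reaches $(1,0,0)$ from $(0,0,0)$ \cite{Minsky1967}.

Put $\underline0=q$ and $\underline{n+1}=q\to\underline n$. Code $(i,m,n)$ by the safe formula $\underline i\to(\underline m\to\underline n)$. Let $I$ and $E$ be the codes of $(0,0,0)$ and $(1,0,0)$, and let $\Reach$ be the set of codes of reachable configurations. The moves of the machine are described by finitely many rules $A_j(X,Y)\mapsto B_j(X,Y)$. For an increment, a decrement and a zero test of the first counter they are
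\[
\begin{array}{rcl}
\underline i\to(X\to Y)&\ \mapsto\ &\underline{i'}\to((q\to X)\to Y),\\
\underline i\to((q\to X)\to Y)&\mapsto&\underline{i'}\to(X\to Y),\\
\underline i\to(q\to Y)&\mapsto&\underline{i'}\to(q\to Y),
\end{array}
\]
and the second counter is treated in the same way. The set $\Reach$ is closed under all instances of the rules. It is generated from $I$ by instances with safe $X$ and $Y$.

Below, $i$ ranges over $\{0,1\}$. Fix free nodes $f_i$ and put $u_i=f_i\cdot g$. By Section \ref{sec:gadgets}, using free nodes for $X$ and $Y$, each rule has a guarded diagram $D_j$ with hypotheses $g:q$ and $h:\top$ whose solutions satisfy
\[ \tau(u_0)=A_j(X,Y)\to\top,\qquad \tau(u_1)=B_j(X,Y) \]
for some formulas $X$ and $Y$. Every pair of safe $X$ and $Y$ arises from a {\sf J}-solution.

Take new variables $g_i$ and put $y_i=s_i\cdot g_i$, where $s_i$ and the remaining notation depend on the available axiom. In the second row we use the same lifted symbols for all $j$.
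\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c|c|c}
 & ~D_j'=(H',G_j')~ & s_i & L & ~r_i~ & \langle A\rangle_i & \nu_i\\\hline
\text{j5}~ & D_j & f_i & q & y_i & A & ~?y_i\\
\text{jB}~ & \hat D_j & ~d_{u_i}\cdot\hat f_i~ & ~g:q~ & u_i & ~u_i:A~ & ~\bar{?}y_i
\end{array}
\]
In both cases the following hold.
\begin{enumerate}
\item[(i)] $\neg r_i:A\to\nu_i:\neg y_i:\langle A\rangle_i$ is an axiom.
\item[(ii)] The solutions $\sigma$ of $D_j'$ correspond to the solutions $\tau$ of $D_j$, and $\sigma(s_i)=L\to\langle\tau(u_i)\rangle_i$.
\item[(iii)] If $v_{H',\Gamma}$ satisfies $G_j'$, then $\Gamma$ has $|D_j'|$ different labels in which neither $g_0$ nor $g_1$ occurs.
\end{enumerate}
Here (ii) and (iii) follow from Lemmas \ref{lem:sharing} and \ref{lem:lifting}. Define
\[ F_j=\bigwedge H'\to\Bigl(\bigwedge G_j'\wedge\neg g_0:L\wedge\neg g_1:L\Bigr),\qquad t_j=T_{|D_j'|+2}(\nu_0,\nu_1), \]
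\[ \Phi=r_1:I\ \wedge\ r_0:(E\to\top)\ \wedge\ \neg(r_0\cdot r_1):\top\ \wedge\ \bigwedge_j\neg t_j:\neg\neg F_j. \]
We show that $\neg\Phi$ is provable if{f} $E\in\Reach$.

\medskip\noindent
{\bf Case I.} $E\in\Reach$. Suppose a \JL-valuation satisfies $\Phi$. By jK, the assertions $r_1:A$ and $r_0:(A\to\top)$ are never both true. So it suffices to show that $r_1:A$ is true for all $A\in\Reach$, since $A=E$ then gives a contradiction.

This holds for $I$. Let $A\mapsto B$ be an instance of rule $j$ given by a move of the machine, and suppose $r_1:A$ is true but $r_1:B$ is false. Then $r_0:(A\to\top)$ is false as well. Put $C_0=\langle A\to\top\rangle_0$ and $C_1=\langle B\rangle_1$. By (i), both assertions $\nu_i:\neg y_i:C_i$ are true. By (ii), $D'_j$ has a {\sf J}-solution $\sigma$ with $\sigma(s_i)=L\to C_i$. Let $\Gamma$ consist of $\Gamma_\sigma$ and the two steps
\[ s_i:(L\to C_i)\to(g_i:L\to y_i:C_i). \]
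Then $\Gamma,\neg y_0:C_0,\neg y_1:C_1\models F_j$. By Lemma \ref{lem:count}(1), $t_j:\neg\neg F_j$ is true, contrary to $\Phi$.

\medskip\noindent
{\bf Case II.} $E\notin\Reach$. Put $M_1=\Reach$ and $M_0=\{A\to\top\mid A\notin\Reach\}$. Let $R$ be the set of subterms of $r_0\cdot r_1$ and of the terms $t_j$. Let $S_0$ consist of
\begin{itemize}
\item the assertions $r_i:A$ with $A\in M_i$;
\item the assertions $\nu_i:\neg y_i:C$ with $C\notin\{\langle A\rangle_i\mid A\in M_i\}$.
\end{itemize}
Put $S=S(R,S_0)$. Members of $M_i$ are safe, so $r_i:A$ is true in $v_S$ for $A\in M_i$. The only terms in $R$ whose main operation is $?$ or $\bar{?}$ are $\nu_0$ and $\nu_1$. If an instance of j5 or jB has a consequent outside $S$, it is therefore the axiom (i) for some $A\in M_i$, and its antecedent is false. By Lemma \ref{lem:vS}, $v_S$ is a $\Jmax$-valuation.

The variables $g$, $g_0$ and $g_1$ lie in $R$, and $S$ has no assertions about them. So the assertions about $r_i$ and $\nu_i$ in $S$ are just those in $S_0$. It follows that the first three conjuncts of $\Phi$ are true. It remains to show that no $t_j:\neg\neg F_j$ lies in $S$.

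Suppose one does. Lemma \ref{lem:count}(2) gives $\Gamma\subseteq\Ax$ with $|\Gamma|\leq|D_j'|+2$, and formulas $C_i$ with $\nu_i:\neg y_i:C_i\in S_0$, such that
\[ \Gamma,\ \neg y_0:C_0,\ \neg y_1:C_1\models F_j. \]
In a valuation from Lemma \ref{lem:closure}, $y_i:C_i$ is false unless there is a hypothesis about $g_i$. So $v_{H',\Gamma}$ satisfies $F_j$, and hence $G_j'$. Now add only the hypothesis $g_i:L$ to $H'$. The resulting valuation falsifies $F_j$ and $y_{1-i}:C_{1-i}$, so it satisfies $y_i:C_i$. Consequently the diagram $(H'',G'')$ with
\[ H''=H'\cup\{g_0:L,\ g_1:L\},\qquad G''=G_j'\cup\{y_0:C_0,\ y_1:C_1\} \]
satisfies $G''\subseteq\Cl(H'',\Gamma)$. Thus $y_0$ and $y_1$ are labels, in addition to the $|D_j'|$ labels given by (iii). So no label is repeated, and Lemma \ref{lem:sharing}(2) gives a solution $\sigma$ of $(H'',G'')$.

This solution restricts to one of $D_j'$, and $\sigma(s_i)=L\to C_i$. By (ii), there are $X$ and $Y$ with $C_0=\langle A_j(X,Y)\to\top\rangle_0$ and $C_1=\langle B_j(X,Y)\rangle_1$. The definition of $S_0$ now gives $A_j(X,Y)\in\Reach$ and $B_j(X,Y)\notin\Reach$, a contradiction. Hence $v_S$ satisfies $\Phi$, and $\neg\Phi$ is not provable. \qed
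\end{proof}

\subsection{Limits of the subformula property}

The \emph{width} of a theorem $F$ is the least $N$ such that $F$ is a tautological consequence of members of $\Ax_\JL$ with at most $N$ symbols. Each justification rule and closure condition of the two tableau systems in \cite{Ghari2014} is validated by members of $\Ax_\JL$ assembled from the formulas it mentions. So a tableau proof whose formulas have at most $N$ symbols gives width $O(N)$.

\begin{corollary}
Let \JL\ be a logic of Definition \ref{def:logics}. If \JL\ contains jB or j5, no computable function of the length of a theorem bounds its width. Otherwise no polynomial does, unless $\Sigma^p_2=\Sigma^p_3$.
\end{corollary}
\begin{proof}
Replace every variable or constant not occurring in $F$ by one fixed symbol of the same sort. This preserves $\Ax_\JL$ and tautological consequence. A computable bound would thus leave a computable finite set of axioms to consider, contrary to Theorem \ref{thm:undec}.

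Now let \JL\ contain neither jB nor j5, and let $\Gamma\models t:A$ with $\Gamma\subseteq\Ax_\JL$. Lemma \ref{lem:vS}, applied to $\Gamma^+$ and $S=\Cl(\emptyset,\Gamma)$, gives $t:A\in\Cl(\emptyset,\Gamma)$. If the members of $\Gamma$ have polynomial length, then $t:A$ has a derivation by steps of polynomial size. We can guess it and check its leaves in coNP. So a polynomial bound puts the reflected fragment in $\Sigma^p_2$, and Theorem \ref{thm:pi4} gives $\Sigma^p_2=\Sigma^p_3$. \qed
\end{proof}

\section{Conclusion}

We classified the logics of Definition \ref{def:logics}, with all tautologies as axioms and unrestricted necessitation, into three groups. In {\sf J} and {\sf JD} no scheme moves a formula metavariable across a colon, and derivability is $\Pi^p_4$-complete. The axioms jT and j4 do move one, and without jB and j5 they lead to $\PSPACE$-completeness. The axioms jB and j5 make the logic undecidable, so that no sound and complete calculus for it has an effective terminating proof search.

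\end{document}
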